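# A short proof that the Hoffman constants of parametric polyhedral programs stay positive under a separation condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Jourani and Zagrodny proved that, in a reflexive Banach space, the Hoffman constants of a parametric system of linear inequalities are at least $\delta$ under two conditions. A countable subsystem must control the residual at infeasible points, and the convex hull of the coefficients of its violated inequalities must miss the open ball of radius $\delta$ about the origin. Their proof uses Mosco convergence, Attouch's theorem and Ekeland's principle. We prove the theorem, without countability, by one separation and one explicit step to a feasible point. The theorem fails in every nonreflexive Banach space, but its bound holds in all Banach spaces if the convex hull is replaced by its weak* closure. Their companion theorem for weakly compactly generated spaces extends to all Banach spaces when the residual has an open domain. It fails, already in the plane, if the domain is only assumed to have interior points.

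**Keywords** Parametric programming · Hoffman constant · Error bound · Separation theorem · Reflexivity · Lipschitz-like multifunction

**Mathematics Subject Classification** 90C31 · 90C34 · 46B10

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$, let $(T,d_T)$ be a metric space of parameters, and let $I$ be a nonempty set. Given $a_i^*:T\to X^*$ and $b_i:T\to\mathbb R$, consider the system

$$\ell_i(t,x):=\langle a_i^*(t),x\rangle+b_i(t)\le 0,\qquad i\in I. \tag{1}$$

Its residual and its set of admissible solutions are

$$f(t,x):=\sup_{i\in I}\ell_i(t,x)\in\mathbb R\cup\{+\infty\},\qquad K(t):=\{x\in X: f(t,x)\le0\}. \tag{2}$$

The stability of $K(\cdot)$ near a parameter $t_0$ is studied through error bounds, which go back to Hoffman [7]. For $c>0$, we say that *the error bound holds at $t$ with constant $c$* if

$$0<f(t,x)<\infty\quad\Longrightarrow\quad \exists z\in K(t):\ \ c\,\|x-z\|\le f(t,x). \tag{3}$$

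Following [10, Sect. 4], we define the Hoffman constant by

$$\alpha_f(t):=\inf\{\|x^*\| : f(t,x)>0,\ x^*\in\partial_x f(t,x)\},\qquad \inf\emptyset:=+\infty, \tag{4}$$

where $\partial_x$ denotes the Fenchel subdifferential in $x$. When $K(t)\ne\emptyset$, this number is known to equal the infimum of $f(t,x)/d(x,K(t))$ over $x\notin K(t)$, see [2,5]. We do not use that equality. Our main proof establishes (3) directly and so bounds both quantities.

Jourani and Zagrodny [10] gave conditions under which

$$\liminf_{t\to t_0}\alpha_f(t)>0. \tag{5}$$

They also showed that (5), together with suitable continuity or Lipschitz assumptions on the data, makes $K(\cdot)$ lower semi-continuous or Lipschitz-like. Their principal criterion for (5) is [10, Theorem 4.8], which concerns reflexive spaces. Its proof approximates a countable supremum by finite maxima in the sense of Mosco and approximates subgradients by Attouch's theorem [1]. It then treats the cases $K(t)\neq\emptyset$ and $K(t)=\emptyset$ separately, each with Ekeland's principle. We know of no other proof in the literature.

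Our proof, given as Theorem 4.1, is as follows. The first hypothesis of the theorem implies that a certain subsystem already defines $K(t)$. The second, by separation, gives a unit vector $h$ such that every function of that subsystem decreases along $-h$ at rate at least $\delta$. Therefore

$$x-\frac{f(t,x)}{\delta}\,h\in K(t)\qquad\text{whenever } 0<f(t,x)<\infty .$$

The Hahn–Banach theorem is the only tool.

Both ingredients are classical. The separation is the minimum norm duality for convex sets [11, Chap. 5], a quantitative form of Gordan's alternative. Error bounds obtained from a common direction of decrease appear in Hu and Wang [8] for infinite linear systems and in Deng [6] for convex systems in reflexive spaces. Peña [13, Proposition 1 and the remarks after it] takes the same step for finite homogeneous systems. Also close is the distance formula of Cánovas, López, Mordukhovich and Parra for systems satisfying the strong Slater condition, see [4, Lemma 3 and Remark 4]. It involves a weak* closure that can be omitted in reflexive spaces but not in $c_0$. What we add is the observation that the hypotheses of [10, Theorem 4.8] reduce to this elementary situation.

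The authors of [10] ask about general Banach spaces, both for this theorem and for its weak* companion [10, Theorem 4.14]. The first theorem fails in every nonreflexive space (Example 3.1), unless its convex hull is replaced by the weak* closed one (Theorem 4.3(a)). The second holds in every Banach space when $f(t,\cdot)$ has an open domain (Theorem 4.3(b)). This covers the continuous residuals announced in the discussion preceding that theorem. Its printed statement asks only that the domain have nonempty interior, and in that form it is false (Example 3.2).

In Sect. 5 we recover the stability results [10, Theorems 5.1 and 5.2]. We do not revisit the other criteria of that paper, namely [10, Propositions 4.1, 4.5, 4.6 and Theorem 4.10].

## 2 Separation and two classical theorems

We write $\mathbf B(0,r)$ and $\mathring B(0,r)$ for closed and open balls, $\operatorname{cl}^*$ for weak* closure, and $\operatorname{dom} g:=\{x:g(x)<\infty\}$. Subdifferentials are empty outside the domain. As in the proofs of [10], lower limits are taken over full neighborhoods of $t_0$.

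Section 4 needs only the following form of the separation theorem [14, Theorem 3.4].

**Lemma 2.1** *Let $C\subset X^*$ be nonempty and convex, and let $\delta>0$.*

(a) *If $X$ is reflexive and $C\cap\mathring B(0,\delta)=\emptyset$, there is a unit vector $h\in X$ with $\langle a^*,h\rangle\ge\delta$ for all $a^*\in C$.*

(b) *If $\operatorname{cl}^*C\cap\mathring B(0,\delta)=\emptyset$ and $0<c<\delta$, there is a unit vector $h\in X$ with $\langle a^*,h\rangle\ge c$ for all $a^*\in C$.*

*Proof* (a) Separate $C$ from the open ball by a norm-one element $h$ of $X^{**}=X$. The supremum of $h$ on that ball is $\delta$.

(b) Separate the weak* closed convex set $\operatorname{cl}^*C$ from the weak* compact ball $\mathbf B(0,c)$ by a norm-one weak* continuous functional, that is, by a unit vector $h\in X$. The supremum of $h$ on that ball is $c$. □

The next result is used only in Example 3.1. See [9] or [12, Sect. 1.13].

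**Theorem 2.2** (James) *If the Banach space $X$ is not reflexive, there are sequences $(e_k)_{k\ge1}$ and $(e_n^*)_{n\ge1}$ in the closed unit balls of $X$ and $X^*$ such that $\langle e_n^*,e_k\rangle\ge\frac12$ for $n\le k$ and $\langle e_n^*,e_k\rangle=0$ for $n>k$.*

The last result is used only in Lemma 5.1. It is the theorem of [3] applied to the $g(x)$-subgradient $0$ of $g$ at $x$.

**Theorem 2.3** (Brøndsted–Rockafellar) *Let $g:X\to[0,+\infty]$ be convex and lower semi-continuous, let $0<g(x)<\infty$, and let $c>0$. There are $z\in X$ and $z^*\in\partial g(z)$ with $\|x-z\|\le g(x)/c$ and $\|z^*\|\le c$.*

## 3 Examples in which the lower limit of the Hoffman constants is zero

The two examples below explain the assumptions of Sect. 4. In both, $T=[0,1]$, $t_0=0$, and every $K(t)$ is nonempty. The first shows that, without reflexivity, it is not enough to keep the convex hull of the coefficients away from the origin.

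**Example 3.1** Let $X$ be any nonreflexive Banach space, and take $(e_k)$ and $(e_n^*)$ from Theorem 2.2. Let $u^*$ be a weak* cluster point of $(e_n^*)$. Then $\langle u^*,e_k\rangle=0$ for all $k$. Put

$$a_n^*(t):=e_n^*-u^*+te_1^*,\qquad b_n(t):=t,\qquad n\ge1 .$$

These data are uniformly bounded and $1$-Lipschitz in $t$. Since $\langle a_n^*(t),e_k\rangle\ge\frac12$ for $k\ge n$, every convex combination of the $a_n^*(t)$ has norm at least $\frac12$. Thus all hypotheses of Theorem 4.1 below except reflexivity hold, with $I(t)=I$ and $\delta=\frac12$.

The residual is

$$f(t,x)=q(x)+t\big(\langle e_1^*,x\rangle+1\big),\qquad q(x):=\sup_n\langle e_n^*-u^*,x\rangle .$$

We have $q\ge0$, because $u^*$ is a weak* cluster point of $(e_n^*)$. Also $q(0)=q(-2e_1)=0$, so $0\in K(0)$ and $-2e_1\in K(t)$ for all $t$.

For $t>0$ we have $f(t,0)=t>0$ and $te_1^*\in\partial_xf(t,0)$. Hence $\alpha_f(t)\le t$. Moreover, every $x\in K(t)$ satisfies $\langle e_1^*,x\rangle\le-1$, so $d(0,K(t))\ge1$. Thus (5) fails, and $K(\cdot)$ is not lower semi-continuous at $0$. □

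For $\varepsilon>0$, denote the almost active indices by

$$I(t,y,\varepsilon):=\{i\in I:\ell_i(t,y)+\varepsilon\ge f(t,y)\},\qquad J_\varepsilon(t):=\bigcup_{y\notin K(t)}I(t,y,\varepsilon).$$

The statement of [10, Theorem 4.14] assumes that $X$ is weakly compactly generated and that, for $t$ near $t_0$:

- $\operatorname{dom}f(t,\cdot)$ has interior points;
- $J_\varepsilon(t)$ is nonempty and denumerable;
- $\operatorname{cl}^*\operatorname{conv}\{a_i^*(t):i\in J_\varepsilon(t)\}$ misses $\mathring B(0,\delta)$.

It concludes that $\alpha_f(t)\ge\delta$. The second example shows that these assumptions do not suffice.

**Example 3.2** Let $X$ be the Euclidean plane, $I=\mathbb Z$, and

$$\ell_n(t,x):=x_1\quad(n\le0),\qquad \ell_n(t,x):=n(tx_2-x_1)-1\quad(n\ge1).$$

The domain of $f(t,\cdot)$ is the half-plane $\{x_1\ge tx_2\}$, on which $\ell_n\le-1$ for $n\ge1$. Hence $K(t)=\{tx_2\le x_1\le0\}$.

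At an infeasible point $y$ of the domain, $f(t,y)=y_1>0$ and $I(t,y,1)=\{n:n\le0\}$. Outside the domain, $I(t,y,1)$ is empty. So $J_1(t)=\{n:n\le 0\}$, the only corresponding coefficient is $(1,0)$, and the assumptions above hold with $\varepsilon=\delta=1$.

Now let $t>0$ and $y:=(t,1)$. Then $f(t,y)=t>0$, and for every $x$ in the domain

$$f(t,x)\ge x_1\ge tx_2=f(t,y)+\langle(0,t),x-y\rangle .$$

Hence $\alpha_f(t)\le t$. Since $K(t)\subset\{x_2\le0\}$, we also have $f(t,y)/d(y,K(t))\le t$. □

The step of [10] that fails here is its Proposition 4.13, which asserts that the infimum in (4) may be restricted to the interior of the domain. In Example 3.2 the restricted infimum equals $1$.

## 4 Positive lower bounds for the Hoffman constants

We now prove [10, Theorem 4.8]. Its hypotheses are unchanged, except that the sets $I(t)$ need not be denumerable. The formula (8) is an additional conclusion.

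**Theorem 4.1** *Let $X$ be reflexive, let $U$ be a neighborhood of $t_0$, and let $\delta>0$. For each $t\in U$, let a nonempty set $I(t)\subset I$ be given, and put*

$$p(t,y):=\sup_{i\in I(t)}\ell_i(t,y),\qquad J(t):=\{i\in I(t):\ell_i(t,y)>0\text{ for some }y\notin K(t)\}.$$

*Assume that for all $t\in U$ and $y\notin K(t)$*

$$p(t,y)\ge\begin{cases}\min\{1,f(t,y)\}&\text{if }K(t)\ne\emptyset,\\ \min\{1+\inf_{u\notin K(t)}f(t,u),\,f(t,y)\}&\text{if }\operatorname{dom}f(t,\cdot)\setminus K(t)\ne\emptyset,\end{cases} \tag{6}$$

*and that for all $t\in U$*

$$\mathring B(0,\delta)\cap\operatorname{conv}\{a_i^*(t):i\in J(t)\}=\emptyset. \tag{7}$$

*Then $\alpha_f(t)\ge\delta$ for all $t\in U$, and so $\liminf_{t\to t_0}\alpha_f(t)\ge\delta$. Moreover, for each $t\in U$ there is $h\in X$ with $\|h\|\le1$ such that*

$$x-\frac{f(t,x)}{\delta}\,h\in K(t)\qquad\text{whenever }0<f(t,x)<\infty. \tag{8}$$

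*In particular, the error bound (3) holds at each $t\in U$ with constant $\delta$.*

*Proof* Fix $t\in U$ and omit it from the notation. We may assume that $\operatorname{dom}f\setminus K\neq\emptyset$, since otherwise $\alpha_f=+\infty$ and (8) is vacuous. The second line of (6) then gives $p(y)\ge\min\{1,f(y)\}>0$ for all $y\notin K$. Hence

$$\text{for every }y\notin K\text{ there is }i\in J\text{ with }\ell_i(y)>0. \tag{9}$$

In particular $J\neq\emptyset$. By (7) and Lemma 2.1(a), there is a unit vector $h$ with $\langle a_i^*,h\rangle\ge\delta$ for all $i\in J$.

Let $0<f(x)<\infty$ and $z:=x-\delta^{-1}f(x)h$. For every $i\in J$,

$$\ell_i(z)=\ell_i(x)-\frac{f(x)}{\delta}\langle a_i^*,h\rangle\le f(x)-f(x)=0. \tag{10}$$

So $z\in K$ by (9), which is (8). Finally, every $x^*\in\partial f(x)$ satisfies

$$f(x)\le f(x)-f(z)\le\langle x^*,x-z\rangle\le\|x^*\|\,\frac{f(x)}{\delta}. \tag{11}$$

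Dividing by $f(x)>0$ gives $\|x^*\|\ge\delta$. □

**Remark 4.2** If $I(t)=I$, then $p=f$ and (6) is automatic. This case contains [10, Theorem 4.11], now for an arbitrary index set. Together with Example 3.1, it also shows that the statement of Theorem 4.1 is valid in a Banach space exactly when that space is reflexive.

Reflexivity served only to place the separating functional in $X$. A weak* closure achieves this in any space.

**Theorem 4.3** *Let $X$ be any Banach space, and let $t\in T$ and $\delta>0$. Suppose that $J\subset I$ satisfies*

$$\mathring B(0,\delta)\cap\operatorname{cl}^*\operatorname{conv}\{a_i^*(t):i\in J\}=\emptyset. \tag{12}$$

(a) *If (9) holds at $t$, then $\alpha_f(t)\ge\delta$, and the error bound (3) holds at $t$ with every constant $c\in(0,\delta)$.*

(b) *If $J=J_\varepsilon(t)$ for some $\varepsilon>0$, then $\|x^*\|\ge\delta$ whenever $x\in(\operatorname{int}\operatorname{dom}f(t,\cdot))\setminus K(t)$ and $x^*\in\partial_xf(t,x)$. Consequently, $\alpha_f(t)\ge\delta$ if $\operatorname{dom}f(t,\cdot)$ is open, and in particular if $f(t,\cdot)$ is real-valued or continuous.*

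*Proof* Omit $t$, and assume as before that $\operatorname{dom}f\setminus K\ne\emptyset$. Then $J\ne\emptyset$ in both cases. Fix $c\in(0,\delta)$. Lemma 2.1(b) gives a unit vector $h$ with $\langle a_i^*,h\rangle\ge c$ for all $i\in J$.

(a) The computations (10) and (11) apply with $c$ in place of $\delta$. They give (3) and $\alpha_f\ge c$. Now let $c\uparrow\delta$.

(b) The set $V:=(\operatorname{int}\operatorname{dom}f)\setminus K$ is open, because $K$ is closed. For $z\in V$, the finite supremum $f(z)$ is also the supremum over the $\varepsilon$-active indices at $z$, and these belong to $J$. So $f=\sup_{i\in J}\ell_i$ on $V$.

Given $x\in V$, choose $s>0$ with $x-sh\in V$. Then $f(x-sh)\le f(x)-sc$. Hence every $x^*\in\partial f(x)$ satisfies

$$sc\le f(x)-f(x-sh)\le s\langle x^*,h\rangle\le s\|x^*\|.$$

Again let $c\uparrow\delta$. □

If the hypotheses that give $\alpha_f(t)\ge\delta$ hold for all $t$ near $t_0$ with the same $\delta$, then $\liminf_{t\to t_0}\alpha_f(t)\ge\delta$. Since (6) implies (9) in the only nontrivial case, part (a) carries the bound of Theorem 4.1 to all Banach spaces once (7) is strengthened to (12). Part (b) proves [10, Theorem 4.14] for residuals with open domain, without weak compact generation or countability.

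## 5 Stability of the admissible sets

Theorems 4.1 and 4.3(a) supply the error bound (3) directly, so no variational principle is needed to pass from them to the stability of $K(\cdot)$. If only (5) is known, the error bound comes from the following standard lemma, compare [2,5]. We include it for completeness and claim no novelty for the arguments of this section.

Here $f:T\times X\to\mathbb R\cup\{+\infty\}$ may be any function that is convex and lower semi-continuous in $x$. We define $K$ and $\alpha_f$ as before and put $f^+:=\max\{f,0\}$.

**Lemma 5.1** *If $\alpha_f(t)>c>0$, then the error bound (3) holds at $t$ with constant $c$.*

*Proof* Omit $t$ and let $0<f(x)<\infty$. Theorem 2.3 gives $z$ and $z^*\in\partial f^+(z)$ with $c\|x-z\|\le f(x)$ and $\|z^*\|\le c$. Suppose that $f(z)>0$. By lower semi-continuity, $f=f^+$ near $z$, so $z^*\in\partial f(z)$ by convexity. This contradicts $\alpha_f>c$. Hence $z\in K$. □

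**Theorem 5.2** *Suppose that the error bound (3) holds with the same constant $c>0$ at every $t$ in a neighborhood $U$ of $t_0$.*

(a) *Assume that for each $x\in K(t_0)$ and each sequence $t_n\to t_0$ there are $x_n\to x$ with $\limsup_n f(t_n,x_n)\le0$. Then $K(t_0)\subset\liminf_{t\to t_0}K(t)$.*

(b) *Assume that $f$ is given by (2) and that all $a_i^*$ and $b_i$ are $\gamma$-Lipschitz on $U$. Then for all $t,t'\in U$ and $r>0$,*

$$K(t')\cap\mathbf B(0,r)\subset K(t)+\frac{\gamma(r+1)}{c}\,d_T(t,t')\,\mathbf B(0,1).$$

*Proof* By (3), for $t\in U$ every $x\in\operatorname{dom}f(t,\cdot)$ lies within distance $f^+(t,x)/c$ of some point of $K(t)$.

(a) For large $n$, this gives $z_n\in K(t_n)$ with $\|z_n-x_n\|\le f^+(t_n,x_n)/c\to0$. Hence $z_n\to x$.

(b) Let $x\in K(t')\cap\mathbf B(0,r)$. For every $i\in I$,

$$\ell_i(t,x)\le\ell_i(t,x)-\ell_i(t',x)\le\gamma(r+1)\,d_T(t,t').$$

So $f^+(t,x)\le\gamma(r+1)\,d_T(t,t')$, and the inclusion follows. □

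If $\liminf_{t\to t_0}\alpha_f(t)>1/a$ with $a>0$, then Lemma 5.1 gives (3) near $t_0$ with $c=1/a$. Parts (a) and (b) then yield [10, Theorems 5.1 and 5.2], with the same constant and for any index set. Under the hypotheses of Theorem 4.1, one may take $c=\delta$ and omit Lemma 5.1.

## References

1. Attouch, H.: Variational Convergence for Functions and Operators. Pitman, Boston (1984)
2. Azé, D., Corvellec, J.-N.: On the sensitivity analysis of Hoffman constants for systems of linear inequalities. SIAM J. Optim. **12**, 913–927 (2002)
3. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Am. Math. Soc. **16**, 605–611 (1965)
4. Cánovas, M.J., López, M.A., Mordukhovich, B.S., Parra, J.: Quantitative stability of linear infinite inequality systems under block perturbations with applications to convex systems. arXiv:1102.2032 (2011)
5. Cornejo, O., Jourani, A., Zălinescu, C.: Conditioning and upper-Lipschitz inverse subdifferentials in nonsmooth optimization problems. J. Optim. Theory Appl. **95**, 127–148 (1997)
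6. Deng, S.: Computable error bounds for convex inequality systems in reflexive Banach spaces. SIAM J. Optim. **7**, 274–279 (1997)
7. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
8. Hu, H., Wang, Q.: On approximate solutions of infinite systems of linear inequalities. Linear Algebra Appl. **114/115**, 429–438 (1989)
9. James, R.C.: Weak compactness and reflexivity. Israel J. Math. **2**, 101–119 (1964)
10. Jourani, A., Zagrodny, D.: The positiveness of lower limits of the Hoffman constant in parametric polyhedral programs. J. Glob. Optim., DOI 10.1007/s10898-011-9729-7 (2011)
11. Luenberger, D.G.: Optimization by Vector Space Methods. Wiley, New York (1969)
12. Megginson, R.E.: An Introduction to Banach Space Theory. Springer, New York (1998)
13. Peña, J.F.: An easily computable upper bound on the Hoffman constant for homogeneous inequality systems. arXiv:2302.02193 (2023)
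14. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)
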